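\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\smallskip\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}
\title{A Disordered Phase at Every Temperature in the Local Minority Game with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Local Minority Game, players on a lattice try to be in the minority of their neighbourhood, using the last $M$ local outcomes. Simulations and an annealed calculation suggested that players with anticorrelated strategies freeze into a winning pattern below a temperature $T_c\sim2^{-M}$. We prove that this fails once $M$ exceeds a constant depending on the dimension. Started from zero scores and random histories, the game then stays locally within $2^{-cM}$ of coin tossing at every $T\ge0$. On $\Z^d$ this holds for all times, and no player ever freezes, provided the strategies obey a local regularity condition. A random draw violates this condition at a given place with doubly exponentially small probability. For unconditioned random strategies, disorder lasts with high probability up to time $\exp(2^{cM})$ at a given site of $\Z^d$, and up to time $2^{cML}$ on tori of side $10\le L\le\exp(2^{cM})$. The state in which everybody wins also persists at every temperature if it is prepared with large enough scores. The proof uses a new stability theorem of Toom type, for a system whose islands can take exponential time to erode.
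\end{abstract}
\end{frontmatter}

Whether selfish individuals can learn to share a scarce resource is a basic question about economic and ecological populations. The Minority Game of Challet and Zhang~\cite{cz}, which grew out of Arthur's bar problem~\cite{arthur}, gives it a precise form. Players repeatedly choose between two actions, and the smaller group wins. Each player predicts the winning action from the last $M$ outcomes and favours the strategy with the better record. The game has a phase transition, located by spin glass methods in~\cite{cmz}. That analysis replaces the real history by random information, a step proposed in~\cite{cavagna} and qualified in~\cite{cm}.

Moelbert and De Los Rios~\cite{lmg} placed the players on a lattice, each with a private contest against its neighbours and a private history. In this Local Minority Game (LMG) everybody can win at once, and the real histories are essential, because order sets in when they stop changing. For two anticorrelated strategies per player, simulations on the square lattice showed an ordered phase at small $M$ and a disordered one at larger $M$. An annealed approximation gave a phase boundary $T_c\sim2^{-M}$, so that cooling should order the game at any $M$. Other local versions were studied, largely by simulation, in~\cite{ksb,bcp,fv}. We know of no earlier theorem on the long-time dynamics of the LMG.

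It is not clear that the disordered phase exists at all. Ordered droplets keep appearing by chance, and the scores inside a droplet grow for as long as it lasts, which makes it ever harder to remove. The disorder seen in simulations could therefore be a transient. Here we show that, for long memory and regular strategies, it is a true phase of the infinite system at every temperature.

The players occupy $V=\Z^d$ or the torus $(\Z/L\Z)^d$, with $d\ge1$ and $L\ge10$. Distances $|\cdot|$ are graph distances. The region $\Lambda_i$ consists of $i$ and its neighbours, and has $r=2d+1$ sites. Player $i$ owns a {\em table} $\xi_i:\{\pm1\}^M\to\{\pm1\}$, and its two strategies are $\xi_i$ and $-\xi_i$, with scores $y_i$ and $-y_i$. Its history is $\mu_i(t)=(w_i(t-M),\dots,w_i(t-1))$. In round $t$ the players independently choose $s_i(t)=\pm1$, with
\[
\PP(s_i(t)=+1\mid\text{past})=\frac1{1+e^{-2y_i(t)/T}} .
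\]
At $T=0$ they follow the sign of $y_i$ and break ties with a fair coin. Then
\begin{align*}
a_i&=s_i\,\xi_i(\mu_i),\qquad S_i=\sum_{|j-i|=1}a_j,\qquad A_i=a_i+S_i,\\
w_i&=-\operatorname{sgn}A_i,\qquad y_i(t+1)=y_i(t)-\xi_i(\mu_i(t))A_i(t).
\end{align*}
Player $i$ wins if $a_i=w_i$. This is the anticorrelated game of~\cite{lmg}, in which players do not correct for their own impact. A {\em blank start} has zero scores and independent uniform histories. {\em Random tables} have independent fair entries. We write $\PP_\xi,\E_\xi$ for averages at fixed tables. Positive constants $c,C$ depend only on $d$.

The ordered state is easy to describe. Let $\tau_i=(-1)^{i_1+\dots+i_d}$.

\head{Proposition 1}{\em Let $V$ be $\Z^d$ or a torus of even side, with any tables, any $M$ and any $T\in[0,\infty)$. Start from $\mu_i=(\tau_i,\dots,\tau_i)$ and $y_i=\tau_i\xi_i(\mu_i)Y_i$, with integers $Y_i\ge1$. Then every player wins every round with probability at least $1-(1+T)\sum_ie^{-2Y_i/T}$, and with probability one if $T=0$.}

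\prf As long as $a_j=\tau_j$ for all $j$, we have $A_i=-(2d-1)\tau_i$. Everybody wins, the histories do not change, and $|y_i(t)|\ge Y_i+t$ with unchanged sign. A first deviation thus has probability at most $\sum_{i,t}e^{-2(Y_i+t)/T}$. \done

To describe the other phase, cut $V$ into {\em blocks}. On $\Z^d$ these are cubes of side $M$. On the torus they are products of intervals with lengths in $[M,2M)$, or the whole torus if $L<M$. Two blocks are {\em adjacent} if they coincide or touch, possibly at a corner. Say that the game is {\em disordered at $(i,t)$} if
\begin{itemize}
\item under $\PP_\xi$, each of the vectors $(a_j(t))_{j\in\Lambda_i}$ and $(\xi_j(\mu_j(t)))_{j\in\Lambda_i}$ is within $2^{-cM}$ of the uniform law in total variation, and
\item $\E_\xi|y_i(t)|\le C(T+M)$.
\end{itemize}

\head{Theorem 2}{\em For every $d\ge1$ there are $c,C,M_0$ such that the following holds for $M\ge M_0$ and a blank start. There is a property of a block, called regularity, which depends only on the tables in adjacent blocks and not on $T$. For random tables it fails with probability at most $\exp(-2^{cM})$.
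\begin{enumerate}
\item[(i)] On $\Z^d$ there are tables for which all blocks are regular. For any such tables and any $T\in[0,\infty)$, the game is disordered at every $(i,t)$. Almost surely every player uses both strategies infinitely often.
\item[(ii)] Take random tables on a torus with $10\le L\le\exp(2^{cM})$. With probability at least $1-\exp(-2^{cM})$, the game is disordered at $(i,t)$ for all $T$, all $i$ and all $t\le2^{cML}$.
\item[(iii)] Take random tables on $\Z^d$ and fix $i$. With probability at least $1-\exp(-2^{cM})$, the game is disordered at $(i,t)$ for all $T$ and all $t\le\exp(2^{cM})$.
\end{enumerate}}

On the square lattice, a disordered player wins with probability $5/16+O(2^{-cM})$. The couplings $J_{ij}=\E_\xi[\xi_i(\mu_i)\xi_j(\mu_j)]$ between neighbours are $O(2^{-cM})$, whereas the state of Proposition 1 has $\xi_i(\mu_i)\xi_j(\mu_j)$ frozen at $\pm1$. Thus the same regular tables support both phases at every temperature. Proposition 9 below shows that neither regularity in (i) nor some time limit in (ii) can be dropped.

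The proof has three parts. First we study a game in which most table entries are new coins, in the spirit of the annealed approximation for Boolean networks~\cite{dp}. We transfer the estimates to fixed tables and arbitrary states by running many copies of the game. This device comes from the study of random oracles with advice~\cite{unruh,ik,cglq}. Next we dominate the failures of these estimates by independent marks. This is in the spirit of~\cite{lss}, but needs a different argument, since our bounds are conditional only on a lagged past. Finally we show that rare marks do not build up large scores. Toom's stability theorem~\cite{toom,sst} concerns two-state automata, and its extension by G\'acs and T\"orm\"a~\cite{gt} concerns finitely many states in one dimension. In both, islands erode in linear time. Scores are unbounded, and the islands of our comparison process can take exponential time to erode. We keep Toom's idea of linking clusters by short gaps, but replace the counting of contours by a Lyapunov function.

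We begin with the local events. From now on $M$ is large. Put
\[
\kappa=\frac1{2r+3},\qquad Y=\Big\lfloor\frac T2\log(2r+2)\Big\rfloor,\qquad z_i(t)=(|y_i(t)|-Y)^+ .
\]
If $z_i=0$ the player is {\em undecided}, and each strategy has probability at least $\kappa$. Otherwise $s_i\ne\operatorname{sgn}y_i$ has probability at most $\kappa$. A round is a {\em toss} for $i$ if $z_i=0$ and $S_i=0$. In a toss $w_i=-a_i$, so the player's own random choice enters its history.

Let $\ell=\lfloor M/3\rfloor$. {\em Epoch} $n$ consists of the rounds $n\ell\le t<(n+1)\ell$. Let $m=\lceil\delta\ell\rceil$ and $q=2^{-d-1}$, where $\delta=\delta(d)>0$ is so small that, for large $M$,
\begin{equation}\label{delta}
(r+2)m+2r\le\frac\ell8,\qquad\frac{q^r\ell}{r(4r+2)}\ge(r+1)(m+1).
\end{equation}
A player is {\em lively} in an epoch if it has at least $m$ tosses there. We regard the last $\ell$ symbols of the initial histories as produced in a warm-up epoch $-1$. In it the outcomes are independent fair coins, the scores stay zero, no table is consulted, and every round counts as a toss. We condition on all earlier symbols.

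There is an {\em error} at $(i,n)$ if, along each of the $d$ axes, some neighbour of $i$ is lively in epoch $n-1$, and yet one of the following fails:
\begin{align}
&z_i((n+1)\ell)\le\max\{z_i(n\ell)-\ell/4,\ \ell/8\},\label{heal}\\
&z_i(n\ell)\le\ell/8\ \Longrightarrow\ i\text{ is lively in epoch }n.\label{live}
\end{align}
This event is decided in a {\em window} of two consecutive epochs. The {\em starting data} of a window are $T$, the scores and histories at its start, and whether its first epoch is the warm-up.

Fix an integer $K$. An {\em ideal game} is played for one window from arbitrary starting data. Each table $\xi_j$ is prescribed on a set $H_j$ of at most $KM$ histories, and all other entries are independent fair coins. Round $t$ is {\em fresh} for $j$ if $\mu_j(t)$ is not in $H_j$ and has not occurred earlier in the window. Let $\mathcal P_t$ be generated by all choices, consulted entries and outcomes before round $t$. Freshness is $\mathcal P_t$-measurable. Given $\mathcal P_t$, the variables $s_j(t)$ and $\xi_j(\mu_j(t))$, $j\in V$, are independent, and $\xi_j(\mu_j(t))$ is fair if the round is fresh for $j$.

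\head{Lemma 3}{\em In an ideal game, let $\mathcal P_t\subset\mathcal G_t\subset\mathcal P_{t+1}$. Declare round $t$ uncertain for $j$ on a $\mathcal G_t$-measurable event on which both values of $w_j(t)$ have conditional probability at least $\alpha$, given $\mathcal G_t$. The probability that some round preceded by $m$ uncertain rounds is not fresh for $j$ is at most $(K+1)M^2(1-\alpha)^m$.}

\prf If round $t$ is not fresh, then $\mu_j(t)=h$ for some $h\in H_j$, or $\mu_j(t)=\mu_j(t-g)$ for some $1\le g\le M$. Counting the choice of $t$, there are at most $(K+1)M^2$ alternatives. Fix one. The window is shorter than $M$, so the alternative prescribes each outcome $w_j(u)$ of the window before $t$. The prescribed value is a symbol of $h$ or $w_j(u-g)$, and is $\mathcal P_u$-measurable. The indicator that all prescriptions so far are met, times $(1-\alpha)^{-N}$ with $N$ the number of uncertain rounds so far, is a supermartingale. So the alternative has probability at most $(1-\alpha)^m$. \done

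\head{Lemma 4}{\em There is $c_1>0$ such that, with $K=\lceil2^{c_1M}\rceil$, each of the following events has probability at most $\varepsilon=2^{-c_1M}$ in every ideal game.
\begin{enumerate}
\item[(a)] A given player $j$ is lively in the first epoch, but some round of the second is not fresh for $j$.
\item[(b)] There is an error at a given site $i$ in the second epoch.
\end{enumerate}
Part (b) remains true if the actions of the players at distance two from $i$ are chosen before each round by an adversary who knows the past.}

\prf We bound both probabilities by $C(K+1)M^2e^{-cM}$, with $c$ independent of $K$. Choosing $c_1$ small then suffices. Every step is valid in the presence of the adversary.

For (a), apply Lemma 3 to the tosses of $j$, with $\alpha=\kappa$. Here $\mathcal G_t$ reveals all the independent moves of round $t$ except $s_j(t)$. In the warm-up take $\mathcal G_t=\mathcal P_t$.

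For (b), fix one of the $2^d$ sets $J$ that contain one neighbour of $i$ on each axis. By (a), it suffices to bound the probability that all rounds of the second epoch are fresh for all of $J$, and (\ref{heal}) or (\ref{live}) fails. We therefore count only those rounds of the second epoch that precede the first one that is not fresh for some member of $J$. This restriction is predictable. In a counted round the actions of $J$ are fair coins, independent of the other actions and of $s_i$.

Call a counted round {\em open} if the $d+1$ players of $\Lambda_i\setminus J$ do not all take the same action. Their sum then has modulus at most $d-1$, so the coins of $J$ give each value of $w_i$ probability at least $2^{-d}$. Apply Lemma 3, with $\mathcal G_t$ revealing all moves except the entries consulted by $J$. Outside an event of the required size, at most $m$ rounds are both open and not fresh for $i$. In a round that is not open, $i$ belongs to a group of $d+1$ equal actions, and so $a_iA_i\ge1$.

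Call a round {\em high} if $z_i(t)\ge r$, and {\em low} otherwise. In a high round put $\sigma=\operatorname{sgn}y_i(t)$. Then
\[
X_t:=z_i(t+1)-z_i(t)=-\sigma\xi_i(\mu_i)A_i=-\sigma s_i-\sigma\xi_i(\mu_i)S_i .
\]
If the round is fresh for $i$, then $\E[X_t\mid\mathcal P_t]\le-(1-2\kappa)\le-1/2$. If it is not fresh, note that $X_t=-a_iA_i$ when $s_i=\sigma$. Hence
\[
X_t\le-1+(r+1)\big(\one\{s_i\ne\sigma\}+\one\{\text{open}\}\big).
\]
Since $(r+1)\kappa<1/2$, in both cases $X_t-(r+1)\one\{\text{open and not fresh}\}$ has conditional mean at most $-1/2$. Apply Azuma's inequality with deviation $m$. Outside a further event of probability $Me^{-cM}$, every $u$ in the second epoch satisfies
\begin{equation}\label{drift}
\sum_{t\ge u,\ t\text{ high}}X_t\le-\tfrac12\#\{t\ge u:t\text{ high}\}+(r+2)m .
\end{equation}
If all rounds are high, then (\ref{delta}) and (\ref{drift}) show that $z_i$ falls by at least $\ell/4$. Otherwise $z_i<2r$ just after the last low round, and its final value is at most $2r+(r+2)m\le\ell/8$. This proves (\ref{heal}).

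Suppose now that $z_i\le\ell/8$ at the start of the second epoch. Let $N$ be the number of low rounds. The final value of $z_i$ is nonnegative, so (\ref{drift}) gives
\[
0\le\ell/8+rN-(\ell-N)/2+\ell/8 .
\]
Thus $N\ge\ell/(4r+2)$. If $N_k$ counts the rounds with $z_i=k$, then some $k<r$ has $N_k\ge\ell/(r(4r+2))$.

In every counted round the coins of $J$ cancel the other $d$ neighbours with probability at least $2^{-d}$, giving $S_i=0$. If $z_i=0$, this is a toss. If $z_i>0$ and also $s_i=\operatorname{sgn}y_i$, then $z_i$ falls by exactly one, and this has conditional probability at least $q$. By Azuma's inequality, outside probability $re^{-cM}$, we have $N_{k-1}\ge qN_k-m-1$ for $1\le k<r$, and there are at least $qN_0-m$ tosses. So the number of tosses is at least $q^r\ell/(r(4r+2))-r(m+1)\ge m$. This proves (\ref{live}). \done

We next pass to fixed tables. Let $X_B$ be the number of errors in the block $B$ in the second epoch, and put $\theta=\varepsilon^{-1/(2\cdot9^d)}$. The {\em tests} of $B$ are the following functions $F$, each with a number $b_F$.
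\begin{itemize}
\item $F=\theta^{X_B}$, with $b_F=2$.
\item For $i\in B$, a round $t$ of the second epoch and $\pi\in\{\pm1\}^{\Lambda_i}$, the indicator that all of $\Lambda_i$ is lively in the first epoch and $(a_j(t))_{j\in\Lambda_i}=\pi$. Here $b_F=2^{-r}+r\varepsilon$.
\item The same indicators with $\xi_j(\mu_j(t))$ in place of $a_j(t)$, with the same $b_F$.
\end{itemize}
Put $\eta=K^{-1/2}$. The block is {\em regular} if
\begin{equation}\label{reg}
\E_\xi F\le(1+2\eta)b_F\quad\text{for all its tests and all starting data.}
\end{equation}
Information travels one site per round. The tests therefore depend only on players within distance $2\ell+2\le M$ of $B$, and these lie in adjacent blocks.

\head{Lemma 5}{\em For random tables, a block is irregular with probability at most $\exp(-2^{cM})$.}

\prf We first show that $\E F\le b_F$ in every ideal game. For the indicators this follows from Lemma 4(a).

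To treat $\theta^{X_B}$, let $v_i(t)$ be the largest conditional probability of an error at $i$ that the adversary of Lemma 4 can achieve. The conditioning is on the record before round $t$ of the players in $\Lambda_i$ and of the actions at distance two. Initially $v_i\le\varepsilon$, and finally $v_i$ is the indicator of the error. In the ideal game the players at distance two are a randomized adversary, so $v_i(t)$ is a supermartingale for $\mathcal P_t$. Sites at mutual distance at least five have disjoint balls of radius two. Their variables $v_i(t+1)$ are thus independent given $\mathcal P_t$, and the product is a supermartingale. Hence $k$ such sites all have errors with probability at most $\varepsilon^k$. Any set of more than $(k-1)9^d$ sites contains $k$ such sites. As $|B|\le(2M)^d$,
\[
\E\,\theta^{X_B}\le1+\sum_{k\ge1}\big(\theta^{9^d}|B|\varepsilon\big)^k\le2 .
\]

Now fix a test and starting data. Draw random tables once, and play $K$ copies of the window with these tables and independent random choices. Given the full record of the earlier copies, each copy is an ideal game: $H_j$ is the set of entries already consulted. Therefore
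\[
\E\big[(\E_\xi F)^K\big]=\E\prod_{k=1}^KF^{(k)}\le b_F^K .
\]
By Markov's inequality, $\E_\xi F>(1+\eta)b_F$ has probability at most $(1+\eta)^{-K}\le e^{-\sqrt K/2}$.

It remains to cover all starting data. Only $O(M^d)$ players matter, and each score moves by at most $rM$. Write $z(y)=(|y|-Y)^+$. Call two sets of data equivalent if they agree on the warm-up flag and, for each of these players and all $|k|,|k'|\le rM$, on
\begin{itemize}
\item the initial history;
\item the truth of $z(y+k)=0$, of $z(y+k)\le\ell/8$, and of $z(y+k')\le z(y+k)-\ell/4$, where $y$ is the initial score;
\item the probability of $s=+1$ at score $y+k$, rounded down to a multiple of $e^{-M^{d+2}}$.
\end{itemize}
There are $\exp(M^{O(1)})$ classes. Games with equivalent data and the same tables can be coupled so that their tests agree, except with probability $O(M^{d+1})e^{-M^{d+2}}$. Since $F\le e^{O(M^{d+1})}$, their values of $\E_\xi F$ differ by less than $\eta b_F$. A union bound over the tests and one representative of each class completes the proof. \done

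The errors still depend on each other across space and time. The next two lemmas remove this dependence.

\head{Lemma 6}{\em Let $Q_s$ be finitely many countable sets. Let $G_s$ be independent nonnegative integer variables with $\PP(G_s\ge k)\le u^k$ for all $k$, where $0<u<1$. Let $Z_s\subset Q_s$ be independent sets containing each point independently with probability $u$. For every increasing event $\mathcal A$,
\[
\PP\Big(\exists\,E_s\subset Q_s\text{ with }|E_s|\le G_s\text{ and }\bigcup_sE_s\in\mathcal A\Big)\le\PP\Big(\bigcup_sZ_s\in\mathcal A\Big).
\]}

\prf Replace the choices $E_s$ by the sets $Z_s$ one at a time. With all other random variables fixed, the event says that an increasing family of subsets of $Q_s$ has a member of size at most $G_s$. If its smallest member has finite size $k$, this has probability at most $u^k$, while $Z_s$ contains that member with probability $u^k$. If it has no finite member, the probability is zero. \done

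\head{Lemma 7}{\em Fix the tables and $T$, and use a blank start. The set of errors $(i,n)$ with $i$ in a regular block is stochastically dominated by a set containing each point independently with probability $p\le2^{-cM}$.}

\prf It suffices to consider finitely many pairs $(B,n)$ with $B$ regular. Let $X_{B,n}$ count the errors of such a pair. Generate the random choices and the warm-up outcomes from independent uniform variables. A {\em step} $s=(B',n')$ reveals those of block $B'$ in epoch $n'$. Only finitely many steps affect our errors. Order them by epoch, and arbitrarily within an epoch, to obtain a filtration $\mathcal F_s$.

Consider the positive martingale $\E_\xi[\theta^{X_{B,n}}\mid\mathcal F_s]$. After the steps of epoch $n-2$ it is at most $3$, by (\ref{reg}). From then on it changes only at steps $(B',n-1)$ and $(B',n)$ with $B'$ adjacent to $B$. Call these steps {\em relevant} to $(B,n)$. A pair has at most $\Delta=2\cdot3^d$ relevant steps, and a step is relevant to at most $\Delta$ pairs.

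Let $\lambda=\theta^{1/(\Delta+1)}\ge3$. At a relevant step the martingale is multiplied by a factor $f$ of conditional mean one. Put $g_{B,n,s}=\max\{0,\lfloor\log_\lambda f\rfloor\}$. Then $f<\lambda^{g_{B,n,s}+1}$ and $\PP_\xi(g_{B,n,s}\ge k\mid\mathcal F_{s-1})\le\lambda^{-k}$. Multiplying the factors gives
\[
(\Delta+1)X_{B,n}<\Delta+1+\sum_sg_{B,n,s}.
\]
All these quantities are nonnegative integers, so $X_{B,n}\le\sum_sg_{B,n,s}$.

Let $G_s$ be the sum of $g_{B,n,s}$ over the pairs to which $s$ is relevant, and let $Q_s$ be the union of the corresponding sets $B\times\{n\}$. The errors can then be distributed among the steps so that step $s$ receives at most $G_s$ of them, all in $Q_s$. For $k\ge1$,
\[
\PP_\xi(G_s\ge k\mid\mathcal F_{s-1})\le\Delta\lambda^{-k/\Delta}\le u^k,\qquad u=\Delta\lambda^{-1/\Delta}.
\]
Thus the $G_s$ can be coupled, one after another, below independent geometric variables with these tails. Apply Lemma 6. Each point lies in at most $\Delta$ of the sets $Q_s$, so we may take $p=\Delta u$. \done

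We now come to the comparison process. Fix an integer $\Gamma\ge1$ and a set of {\em marks} in $V\times\{0,1,\dots\}$. Each site has a {\em debt} $D_x(n)$, initially zero. Site $x$ is {\em supported} at time $n$ if $(x,n)$ is marked, or if both its neighbours along some axis have positive debt. The rule is
\begin{equation}\label{debt}
D_x(n+1)=\begin{cases}D_x(n)+\Gamma&\text{if $x$ is supported,}\\(D_x(n)-1)^+&\text{otherwise.}\end{cases}
\end{equation}
Debts are increasing functions of the marks. In one dimension and without marks, an interval with unit debts loses its end sites while its interior gains debt. Each layer takes $\Gamma+1$ times as long to clear as the previous one. The process is nevertheless stable.

\head{Theorem 8}{\em Put $\gamma=\Gamma+1$. Let the marks be independent with probability $p$, where $p$ is small enough in terms of $d$ and $\Gamma$. On $\Z^d$, $\E D_x(n)\le2\gamma^2p$ for all $n$. On a torus with $L\ge10$, $\E D_x(n)\le3\gamma^2p$ for $n\le p^{-L/20}$.}

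\prf Form a graph whose vertices are the points $(x,n)$ with $D_x(n)>0$. Join each vertex $(x,n+1)$ to its {\em parents}. These are $(x,n)$, if it is a vertex, and both points $(x\pm e,n)$ for each axis $e$ along which both are vertices. A {\em cluster at time $n$} is a component of the graph restricted to times at most $n$. Its marks are the marks $(x,k)$ for which $(x,k+1)$ belongs to it. A cluster contains all parents of its vertices. By induction on time, its marks alone produce its debts and its edges. Distinct clusters have disjoint marks.

We first work on $\Z^d$, at a fixed time $n$. Write $x\leftrightarrow y$ if $(x,n)$ and $(y,n)$ are vertices of one cluster. Write $x\Leftrightarrow y$ if there is a chain
\[
x=x_1\leftrightarrow y_1,\quad x_2\leftrightarrow y_2,\quad\dots,\quad x_k\leftrightarrow y_k=y,\qquad|y_a-x_{a+1}|\le2 .
\]
Both relations are increasing in the marks. Put $\rho=p^{-1/4}$ and $\nu=r^2\rho^2$, so that $\sum_{|x|\le2}\rho^{|x|}\le\nu$. Define
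\begin{align*}
\Phi_n&=\sum_y\rho^{|y|}\,\E[D_0D_y;\,0\leftrightarrow y],\\
U_n&=\sum_y\rho^{|y|}\,\E[D_0;\,0\leftrightarrow y],\qquad
U_n^*=\sum_y\rho^{|y|}\,\E[D_0;\,0\Leftrightarrow y].
\end{align*}
Deleting the marks of time zero delays the process by one step. Hence $\Phi_{n+1}\ge\Phi_n$. We prove by induction that $\Phi_n<\infty$ and $\nu U_n\le1/10$. This is clear for $n=0$. Assume it at time $n$, and drop the index.

A shortest chain uses distinct clusters, so its links are witnessed by disjoint finite sets of marks. The BK inequality~\cite{bk} bounds the probability that increasing events of a product measure have disjoint witnesses by the product of their probabilities. Apply it after writing $D_x=\sum_{a\ge1}\one\{D_x\ge a\}$ at the ends of the chain. By translation invariance and the triangle inequality, each link contributes at most $U$ to the weighted sum, and each gap at most $\nu$. Therefore
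\begin{equation}\label{chain}
U^*\le\frac U{1-\nu U},\qquad
\sum_y\rho^{|y|}\E[D_0D_y;\,0\Leftrightarrow y,\ 0\not\leftrightarrow y]\le\frac{\nu U^2}{1-\nu U}.
\end{equation}

Primes will refer to time $n+1$. Suppose that $x\leftrightarrow'y$. Then any parent of $(x,n+1)$ is related by $\Leftrightarrow$ to any parent of $(y,n+1)$. Indeed, a path between these parents visits time $n+1$ only to pass between two parents of one vertex, and those are within distance two.

Let $I_x$ indicate that $x$ is supported at time $n$. A supported site is of one of three kinds.
\begin{enumerate}
\item It has two opposite neighbours with positive debt. Given any site, one of these two parents is one step farther from it than $x$ is. Replacing $x$ by that parent multiplies a weighted sum by at most $2d/\rho$.
\item It is not of the first kind, it is marked, and $D_x>0$. It is its own parent. The mark is independent of the graph up to time $n$, and contributes a factor $p$.
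\item It is marked and has no parent. Then $x\leftrightarrow'y$ forces $y=x$.
\end{enumerate}
Put $h=\gamma(2d/\rho+p)$. We claim that
\begin{align}
\sum_y\rho^{|y|}\E[(D_0-1)^+(D_y-1)^+;\,0\leftrightarrow'y]&\le\Phi-U+\frac{\nu U^2}{1-\nu U},\label{t1}\\
\gamma\sum_y\rho^{|y|}\E[D_0I_y;\,0\leftrightarrow'y]&\le hU^*,\label{t2}\\
\gamma^2\sum_y\rho^{|y|}\E[I_0I_y;\,0\leftrightarrow'y]&\le\gamma^2p+h^2U^*.\label{t3}
\end{align}
In (\ref{t1}) both sites are their own parents, so $0\Leftrightarrow y$. If $0\leftrightarrow y$, use $(D_0-1)(D_y-1)\le D_0D_y-D_0$. Otherwise use (\ref{chain}). In (\ref{t2}) the site $0$ is its own parent, and $y$ is of the first or second kind. In (\ref{t3}), the case in which $y=0$ and this site is marked gives $\gamma^2p$. In all other cases both ends are of the first or second kind, and any two marks used are distinct. Treat one end, and then treat the other relative to the new position of the first. This proves the claim.

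By (\ref{debt}), $D'_x\le(D_x-1)^++\gamma I_x$ and $\one\{D'_y>0\}\le\one\{D_y>0\}+I_y$. Expanding the products gives
\begin{align}
\Phi_{n+1}&\le\Phi_n-U+\frac{\nu U^2+(2h+h^2)U}{1-\nu U}+\gamma^2p,\label{lyap}\\
U_{n+1}&\le(1+h)^2U^*+\gamma p.\label{cont}
\end{align}
For small $p$ we have $h\le1/10$ and $40\gamma^2p\nu\le1$. The fraction in (\ref{lyap}) is then at most $U/2$. Since $\Phi_{n+1}\ge\Phi_n$, we obtain $U_n\le2\gamma^2p$. Now (\ref{cont}) gives $U_{n+1}\le4\gamma^2p\le1/(10\nu)$, which closes the induction. Thus, for all $n$,
\begin{equation}\label{final}
\E D_0(n)\le U_n\le2\gamma^2p,\qquad U_n^*\le3\gamma^2p .
\end{equation}

On the torus, say that the graph {\em winds} if the spatial steps along some cycle have a nonzero sum in $\Z^d$. A {\em lift} of the marks chooses one preimage in $\Z^d$ for each of them. By Lemma 6, with $G_s$ the indicator of a mark and $Q_s$ its set of preimages, the probability that some lift lies in an increasing event is at most the probability of that event on $\Z^d$. A cluster that does not wind lifts to $\Z^d$, and its lifted marks produce at least its debts and edges there. So histories without winding contribute at most $2\gamma^2p$ to $\E D_x(n)$.

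Suppose that the graph first winds at time $k+1$. Contract each cluster of time $k$ to a point. Some simple cycle of the contracted graph winds, and it alternates between new vertices and distinct old clusters. Lift these clusters one after another along the cycle. This gives a lift in which $x\Leftrightarrow y$ at time $k$, with $x\in[0,L)^d$ and $|x-y|\ge L-2$. By (\ref{final}), winding by time $n$ has probability at most $3\gamma^2p\,nL^d\rho^{2-L}$. Always $D_x(n)\le\Gamma n$. For $n\le\rho^{L/5}$, $L\ge10$ and large $\rho$, we have $3\Gamma n^2L^d\rho^{2-L}\le3\Gamma\rho^{-L/5}\le1$. Winding therefore adds at most $\gamma^2p$. \done

\noindent{\em Proof of Theorem 2.}\ Define $\tilde D_i(n)=0$ if $i$ is lively in epoch $n-1$ and $z_i(n\ell)\le\ell/8$. Otherwise define
\[
\tilde D_i(n)=1+\Big\lceil\frac4\ell\big(z_i(n\ell)-\ell/8\big)^+\Big\rceil .
\]
The warm-up gives $\tilde D_i(0)=0$. A score moves by at most $r\ell$ in an epoch, so $\tilde D_i$ rises by at most $\Gamma=4r+1$. Suppose there is no error at $(i,n)$, and along each axis some neighbour $j$ has $\tilde D_j(n)=0$. Then (\ref{heal}) and (\ref{live}) hold, and they give $\tilde D_i(n+1)\le(\tilde D_i(n)-1)^+$. By induction $\tilde D\le D$, where $D$ is the process (\ref{debt}) whose marks are the errors.

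Let $t$ lie in epoch $n$. Suppose that all blocks within distance $n+1$ of $i$ are regular, and on the torus also that $n\le p^{-L/20}$. The debts $D_j(n)$, $j\in\Lambda_i$, depend only on errors in these blocks. Lemma 7 and Theorem 8 give $\E_\xi\tilde D_j(n)\le3\gamma^2p$ for these $j$. Hence
\[
\E_\xi|y_i(t)|\le Y+\ell/8+(\ell/4)\E_\xi\tilde D_i(n)+r\ell\le C(T+M).
\]
Also, all of $\Lambda_i$ is lively in epoch $n-1$, except with probability $3r\gamma^2p$. Condition on the start of that epoch and apply (\ref{reg}) to the indicator tests. Each of the two vectors in the definition of disorder is then at distance at most
\[
3r\gamma^2p+2^r\big[(1+2\eta)(2^{-r}+r\varepsilon)-2^{-r}\big]\le2^{-cM}
\]
from the uniform law. So the game is disordered at $(i,t)$. Parts (ii) and (iii) follow from Lemma 5 and a union bound over blocks, after decreasing $c$.

For (i), the regularity of a block is independent of that of all blocks outside a set of $5^d$. The Lov\'asz local lemma~\cite{el} applies, since the failure probability is below $1/(e5^d)$. It shows that any finite family of blocks can be made regular. Each player has finitely many possible tables, so compactness gives tables for which all blocks are regular. For such tables, disorder holds at every $(i,t)$ by the above.

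Finally, by Lemma 7 and Strassen's theorem~\cite{strassen}, the errors can be coupled inside a set of independent marks. Extend these marks to negative times. Starting (\ref{debt}) earlier and earlier gives an increasing limit $D^\infty\ge\tilde D$. It is stationary and ergodic in time, with $\E D_i^\infty\le2\gamma^2p<1$. Almost surely $D_i^\infty(n)=0$ for infinitely many $n$, so player $i$ is undecided in infinitely many rounds. In each of them both strategies have probability at least $\kappa$. The conditional Borel--Cantelli lemma finishes the proof. \done

The restrictions in Theorem 2 reflect real features of the game. A finite system at positive temperature cannot keep its scores bounded, and unconditioned random tables contain rare groups of players who do freeze.

\head{Proposition 9}{\em Take any $M$ and a blank start.
\begin{enumerate}
\item[(a)] On a torus of even side, with any tables and $0<T<\infty$, almost surely $\max_i|y_i(t)|\to\infty$.
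\item[(b)] On $\Z^d$, with random tables and $T=0$, almost surely infinitely many players use a single strategy forever.
\end{enumerate}}

\prf (a) Suppose that $\max_i|y_i(t)|\le R$. Over any fixed number of further rounds, all players play $\tau_i$ with a conditional probability bounded below independently of $t$. After $M$ such rounds the histories are constant. After a further number, depending on $R$ but not on $t$, Proposition 1 applies with probability at least $1/2$, and on that event the scores diverge. By L\'evy's zero--one law, $\max_i|y_i(t)|\le R$ almost surely holds only finitely often.

(b) Almost surely there are infinitely many cubes of $4^d$ sites in which all tables are identically $+1$, and in which the cube and its neighbours play $\tau$ in round $0$. In such a cube put $u_i=\tau_iy_i$, and put $\sigma_j=\tau_ja_j$ for all $j$. Then $u_i(1)\ge1$, the increment of $u_i$ is $\sum_{|j-i|=1}\sigma_j-\sigma_i$, and $u_i>0$ implies $\sigma_i=1$.

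Suppose that all sites of the cube other than its corners have $\sigma=1$ in rounds $1,\dots,t$. A corner $v$ then has increments at least $-\sigma_v$. If $t'\le t$ is its last round with $\sigma_v=-1$, then $u_v(t')\le0$, so
\[
\sum_{s=1}^{t'-1}\sigma_v(s)\ge u_v(1)-u_v(t')\ge1 .
\]
Thus $\sum_{s=1}^t\sigma_v(s)\ge0$, whether or not such a round exists. Any other site has at most $d-1$ neighbours outside the cube and at most one corner neighbour. Its increments are at least $\sigma_v$ if it touches the corner $v$, and at least $1$ otherwise. So $u_i(t+1)\ge1$ at all these sites, and by induction they never switch. \done

For long memory and regular anticorrelated strategies, then, temperature does not select the phase of the LMG. A population prepared in the winning pattern with large enough scores stays there, and a population with no experience never finds it, even at $T=0$. The reason is the player's own impact on the outcome. It pushes the score back towards indecision, indecision puts new random symbols into the history, and a new history makes the next actions unpredictable.

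Several questions remain. Our $M_0$ is not optimized, and we have not proved the spontaneous ordering seen at small $M$ in~\cite{lmg}. For unconditioned random tables on $\Z^d$, we do not know whether the rare frozen groups eventually order the rest of the lattice, at times beyond those of Theorem 2(iii). Independent strategies also need a new idea. There a cube of $2^d$ players can lose forever, if both strategies of each prescribe the losing action on a constant history. Such cubes have a density independent of $M$, and would act as permanent marks in (\ref{debt}).

\end{document}
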